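\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\HH}{\mathbf H}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F_2}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{On the Least Leakage of the Stego Key in Matrix Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Li bounded the unicity distance of a stego key from below by the key rate divided by the hiding redundancy. We ask what happens when the sender spends this redundancy on protecting the key. The setting is binary matrix embedding with a public, typical random matrix, a secret embedding path, uniform messages and error-free extraction. The attacker knows the covers. For every exponential rate of key leakage, we determine the asymptotically least expected distortion of a randomized embedder. Up to an explicit critical distortion, the best leakage exponent is exactly the hiding redundancy. Beyond it the exponent is larger, and at a second explicit threshold the leakage drops to zero. We also give a correlation attack for distortions near the capacity limit and subexponentially many random paths, drawn independently of the embedder. In that case the largest unicity distance for $N$ pixels and redundancy $\rho$ is $2^{N\rho+o(N)}$.
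\end{abstract}

\section{Introduction}

A stego key is usually kept for many images. In the common designs it selects the embedding path, that is, the order in which the pixels are read. An attacker who obtains covers together with their stego objects sees which pixels were changed, and may infer the path from these changes.

Zhang and Li \cite{zl} studied this attack by Shannon's method \cite{sha}. Their argument shows that one pair of objects of length $N$ reveals at most about $N(C(D)-R)$ bits of the key. Here $R$ is the message rate and $C(D)$ is the hiding capacity at distortion $D$. They called $C(D)-R$ the hiding redundancy, and concluded that a small redundancy makes the key hard to recover.

However, redundancy also gives the sender a choice, because many stego objects carry the same message. If the receiver's algorithm is fixed and the sender makes this choice as well as possible, how little can be revealed about the key? And what distortion is needed to reveal nothing?

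Mutual information was used to measure key leakage in watermarking by Cayre, Fontaine and Furon \cite{cff}, and Regalia \cite{reg} studied the key equivocation of matrix embedding. Hiding a secret by sampling from a coset is an idea familiar from lattice signatures \cite{gpv}. It works when the syndrome of the noise is nearly uniform, which is called smoothing. Debris-Alazard et al. \cite{ddrt} showed that noise uniform on a Hamming sphere smooths a random code at the smallest possible weight. Pathegama and Barg \cite{pb} found the smoothing capacities for R\'enyi divergences, and observed that some uniformly packed codes can be smoothed exactly. As far as we know, neither the best smoothing exponent of a typical code over all radial noise laws nor its threshold for exact smoothing has been determined. Our question requires both.

We answer it for binary matrix embedding with a typical random matrix, uniform messages and error-free extraction. For $D\le\frac12$ the capacity is the binary entropy $h(D)$. Fix $0<R<1$, let $h^{-1}$ take values in $[0,\frac12]$, and put $\delta=h^{-1}(1-R)$. Three distortions $D_0<D_1<D_2$ govern the answer:
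\[
D_0=h^{-1}(R),\qquad D_1=\tfrac12-\sqrt{\delta(1-\delta)},
\]
\begin{equation}\label{D2}
D_2=\begin{cases}
\dfrac{1-\sqrt{\delta(2-\delta)}}{2}, & \delta\le 1-1/\sqrt2,\\[2mm]
\dfrac{1-2\delta}{4(1-\delta)}, & \delta\ge 1-1/\sqrt2 .
\end{cases}
\end{equation}
Between $D_0$ and $D_1$, the least leakage per pair is $2^{-N(C(D)-R)+o(N)}$ bits. Between $D_1$ and $D_2$ it is exponentially smaller than this, but still at least $2^{-N(1-R)}$. There the exact tradeoff is given by a one-dimensional equilibrium problem. Above $D_2$ the least leakage is zero.

Two of these expressions are known from covering problems. The value $D_1$ is the essential covering radius bound of Navon and Samorodnitsky \cite{ns}. The first branch of (\ref{D2}) is Tiet\"av\"ainen's bound \cite{tie}, whose tightness for distributions with small independence was studied by Bazzi \cite{baz}. We have not found the second branch in the literature. It arises because a noise law has to be nonnegative only at integer weights, and may use weights of one parity only.

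Sect. II determines the least leakage. Sect. III gives an attack that recovers a short key near capacity, and so finds the exponent of the unicity distance itself in that range. Sect. IV states what remains open.

\section{Information-Theoretic Analysis of the Key Leakage}

\subsection{Notations and Definitions}

We write $\log$ for $\log_2$ and $|e|$ for the Hamming weight. Let $L=\lfloor RN\rfloor$, and let $\HH$ be a public binary $L\times N$ matrix. A \emph{path} is a permutation $\pi$ of the $N$ coordinates. From a stego object $x\in\FF^N$ the receiver extracts $\HH\pi x$. The cover $\widetilde X$ has an arbitrary law on $\FF^N$, and the message is uniform on $\FF^L$. Cover, message and path are independent.

\begin{definition}
An \emph{embedder} is a randomized map $(\widetilde x,m,\pi)\mapsto x$ such that $\HH\pi x=m$ always. It is subject to distortion $D$ if $\EE|X+\widetilde X|\le DN$ for every path.
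\end{definition}

The attacker knows the embedder. Each use has a fresh cover, message and private coins, while the path stays the same. The coins are an addition to the model of \cite{zl}. With them every key may remain logically possible, so we measure what the attacker learns statistically.

\begin{definition}
The \emph{leakage} of an embedder is $I(\Pi;\widetilde X,X)$, where $\Pi$ is a uniform path.
\end{definition}

Under the path $\pi$, let $P_\pi$ be the law of $(\widetilde X,X)$ and $\mu_\pi$ the law of the change pattern $e=X+\widetilde X$. Since the message is uniform,
\begin{equation}\label{unif}
\HH\pi e\ \text{is uniform on }\FF^L\ \text{when }e\sim\mu_\pi .
\end{equation}

A function on $\FF^N$ is \emph{radial} if it depends only on the weight. Put $\chi_y(e)=(-1)^{y\cdot e}$. The density of a measure $\mu$ is $f=2^N\mu$. We write
\[
\hat f(y)=2^{-N}\sum_e f(e)\chi_y(e),\qquad \|f\|^2=2^{-N}\sum_e f(e)^2 .
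\]
For radial $f$, the common value of $\hat f$ at weight $j$ is $\hat f(j)$. The squared Hellinger distance $d^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is convex, does not increase under mappings, and is at most $\KL(P\|P')$ for probability laws.

Put $z_w=1-2w/N$ and $Q(z)=1-h(\frac{1-z}2)$. The function $Q$ is even and convex, $Q'(z)=\artanh z/\ln2$, and
\begin{equation}\label{binom}
\frac{2^{-NQ(z_w)}}{N+1}\le 2^{-N}\binom Nw\le 2^{-NQ(z_w)} .
\end{equation}
Let $j^*=\min(j,N-j)$. The sum $\sum_{|y|=j}\chi_y(e)$ is a Krawtchouk polynomial in $|e|$ of degree $j^*$, multiplied by $(-1)^{|e|}$ if $j>N/2$. Thus it is a polynomial of degree $j^*$ on each of the two grids
\[
G_b=\{z_w:0\le w\le N,\ w\equiv b \bmod 2\},\qquad b=0,1 .
\]

Finally, let $A_j$ count the $u\in\FF^L\setminus\{0\}$ with $|u\HH|=j$. Let $B_t$ be the Hamming ball of radius $t$ about $0$, and put
\begin{gather*}
p=(2^L-1)2^{-N},\quad \bar A_j=p\tbinom Nj,\quad \Lambda_t=2^{-L}|B_t|,\\
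\xi(y)=\#\{u\ne0:u\HH=y\}-p,\\
T_t(s)=\#\{e\in B_t:\HH e=s\}-\Lambda_t .
\end{gather*}

\begin{lemma}\label{typ}
With probability tending to one, a uniformly random $\HH$ has the following properties for all $j,w,t,s$.
\begin{enumerate}
\item[(T1)] $A_j=0$ if $j^*\le\delta N-\sqrt N$. In particular $\HH$ has rank $L$.
\item[(T2)] $A_j\le N^2\bar A_j$. Also $A_j\ge\bar A_j/2$ if $j^*\ge\delta N+\sqrt N$.
\item[(T3)] At most $2^{2\sqrt N+1}\max\{1,2^{-L}\binom Nw\}$ vectors of weight $w$ have syndrome $s$.
\item[(T4)] For every real function $F$ and uniform $\pi$,
\[
\EE_\pi\Big(\sum_{|y|=j}\xi(\pi y)F(y)\Big)^2\le N^3p\sum_{|y|=j}F(y)^2 .
\]
\item[(T5)] The mean of $T_t(\HH e)^2$ over $|e|=w$ is at most $N^3(\Lambda_t+1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The vectors $u\HH$, $u\ne0$, are uniform and pairwise independent. So $A_j$ has mean $\bar A_j$ and variance at most $\bar A_j$. By (\ref{binom}), this mean is $2^{-\Omega(\sqrt N)}$ if $j^*\le\delta N-\sqrt N$, and $2^{\Omega(\sqrt N)}$ if $j^*\ge\delta N+\sqrt N$. The inequalities of Markov and Chebyshev give (T1) and (T2).

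For (T3) we count linearly independent tuples, as in \cite{zp}. Let $k=\lceil\sqrt N\rceil$ and $\lambda=2^{-L}\binom Nw$. The expected number of independent $k$-tuples of weight $w$ and syndrome $s$ is at most $\lambda^k$. With probability tending to one, the number is therefore at most $4^N\lambda^k$ for all $w,s$. A set of $S\ge2^k$ vectors contains at least $(S/2)^k$ independent $k$-tuples. Hence $S\le\max\{2^k,2\cdot4^{N/k}\lambda\}$.

The left side of (T4) is a nonnegative quadratic form in $F$ that is invariant under permutations. It is therefore scalar on each eigenspace of the Johnson scheme. These at most $N+1$ spaces diagonalize it and do not depend on $\HH$. By pairwise independence, the expectation of the form over $\HH$ is at most $p\sum F^2$. So each eigenvalue has mean at most $p$, and Markov's inequality gives (T4).

Lastly, $T_t(\HH e)=\sum_{e'\in B_t}(1[\HH(e+e')=0]-2^{-L})$. The terms with $e'\ne e$ are centered and pairwise independent. The second moment is thus at most $\Lambda_t+1$, and Markov's inequality gives (T5).
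\end{IEEEproof}

We call such a matrix \emph{typical}. From now on $\HH$ is typical and $N\to\infty$.

\subsection{An Extremal Problem for Polynomials}

In this subsection $\delta\in(0,\frac12)$ is arbitrary. For $0\le\theta\le1$ define $\zeta_\theta\in[0,1]$ by $Q(\zeta_\theta)=\theta$, and put
\[
Q_\theta(z)=\max\Big\{Q(z),\ \frac{Q(z)+\theta}2\Big\}.
\]
The first term is the larger one when $|z|\ge\zeta_\theta$. By (\ref{binom}), it limits the values of a radial probability density. The second term limits those of a radial function with $\|f\|^2\le2^{N\theta}$.

Let $\sigma$ be the measure $dz/4$ on $[-1,1]$, which describes the spacing of $G_b$. For a measure $\nu$ write
\[
U(z)=\int\log|z-y|\,d\nu(y),\qquad W=U-Q_\theta .
\]
We use the following theorem of Rakhmanov \cite{rak} and Dragnev and Saff \cite{ds}. Among the measures $0\le\nu\le\sigma$ of mass $\delta$, exactly one minimizes
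\begin{equation}\label{energy}
\int(2Q_\theta-U)\,d\nu .
\end{equation}
It is the only one for which some constant $\ell$ satisfies
\begin{equation}\label{var}
W\ge\ell\ \text{on }\supp\nu,\qquad W\le\ell\ \text{on }\supp(\sigma-\nu).
\end{equation}
By uniqueness this measure is even. Define
\[
a=a(\delta,\theta)=\max\supp\nu .
\]
If $a<1$, then $[a,1]\subset\supp(\sigma-\nu)$ and $W(a)=\ell$. Since $W$ is strictly concave on $[a,1]$, it is strictly decreasing there.

\begin{lemma}\label{poly}
Fix $\delta$ and $\theta$.

(a) There are polynomials $P=P_N$, nonnegative on $G_0$ and of degree at most $\delta N-\sqrt N$, and points $z^*\in G_0$ tending to $a$, with $P(z^*)=2^{NQ_\theta(z^*)}$ and the following property. For each $\gamma>0$ and all large $N$,
\[
P(z)\le2^{NQ_\theta(z)-\sqrt N}\qquad(z\in G_0,\ |z-a|\ge\gamma).
\]

(b) For each $\gamma>0$ there is $c>0$ with the following property. If $\deg P\le\delta N+\sqrt N$ and $|P|\le2^{NQ_\theta+o(N)}$ uniformly on $G_b$, then $|P|\le2^{N(Q_\theta-c)}$ on $G_b\cap[a+\gamma,1]$ for large $N$.
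\end{lemma}

\begin{IEEEproof}
Let $\Delta\ge1$, and suppose that $Y\subset G_b$ satisfies $|\#(Y\cap[z,1])-N\nu([z,1])|\le\Delta$ for all $z$. Then, uniformly for $z\in G_b$,
\begin{equation}\label{disc}
\sum_{y\in Y\setminus\{z\}}\log|z-y|=NU(z)+O(\Delta\log N).
\end{equation}
To see this, replace the kernel by $\log\max\{|z-y|,1/N\}$. Since $\nu\le\sigma$, this changes the sum and $NU(z)$ by $O(\log N)$. The new kernel has supremum norm and total variation $O(\log N)$, so integration by parts gives (\ref{disc}).

Each cell $J_i=(z_{4i+4},z_{4i}]$, $0\le i<\lfloor N/4\rfloor$, contains two adjacent points of $G_b$, and $t_i=\frac N2\nu(J_i)\le1$. Select $J_i$ if
\[
\lfloor t_0+\dots+t_i\rfloor>\lfloor t_0+\dots+t_{i-1}\rfloor .
\]
Let $Y$ consist of the points of $G_b$ in selected cells. Then $\Delta=O(1)$ and $|Y|=\delta N+O(1)$. A selected cell meets $\supp\nu$, and an unselected cell meets $\supp(\sigma-\nu)$. Across one cell, $NW$ varies by $O(\log N)$. Hence $NW\ge N\ell-O(\log N)$ on selected cells, and $NW\le N\ell+O(\log N)$ on the others. Put $k=2\lceil\sqrt N\rceil$.

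(a) Take $b=0$, and add to $Y$ the at most two points of $G_0$ to the left of all cells. Let $Y'$ be the $k$ rightmost points of $Y$. Since $a=\max\supp\nu$ and $k=o(N)$, they lie within some distance $\eta_N\to0$ of $a$. Set
\[
P_0(z)=\prod_{y\in Y\setminus Y'}(z-y).
\]
Its degree is at most $\delta N-\sqrt N$. It is nonnegative on $G_0$, because its zeros form adjacent pairs, apart from those at the left end of the grid. For $z^*\in Y'$, (\ref{disc}) gives
\[
\log P_0(z^*)-NQ_\theta(z^*)\ge N\ell+(k-1)\log\tfrac1{2\eta_N}-O(\log N).
\]
A point $z\in G_0$ with $|z-a|\ge\gamma$ is either a zero of $P_0$ or lies in an unselected cell. In the latter case
\[
\log P_0(z)-NQ_\theta(z)\le N\ell+k\log\tfrac2\gamma+O(\log N).
\]
The first right side exceeds the second by more than $\sqrt N$ for large $N$. A multiple of $P_0$ is the required polynomial.

(b) We may assume $a+\gamma\le1$. Add to $Y$ the first $k$ unused points of $G_b$ to the right of $a$. Now $|Y|>\deg P$, $\Delta=O(\sqrt N)$, and $W\ge\ell-o(1)$ on $Y$. For $z\in G_b\cap[a+\gamma,1]$, Lagrange interpolation and (\ref{disc}) give
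\begin{align*}
|P(z)|&\le\sum_{y\in Y}|P(y)|\,2^{N(U(z)-U(y))+o(N)}\\
&\le2^{N(Q_\theta(z)+W(z)-\ell)+o(N)} .
\end{align*}
Since $W(z)\le W(a+\gamma)<\ell$, the claim follows.
\end{IEEEproof}

\subsection{The Least Leakage of the Stego Key}

Return to $\delta=h^{-1}(1-R)$. For $0<E\le1-R$ define
\begin{equation}\label{Dstar}
D^*(E)=\frac{1-\max\{\zeta_\theta,\,a(\delta,\theta)\}}2,\qquad\theta=1-R-E .
\end{equation}
The main theorem says that this is the distortion needed for leakage $2^{-NE}$.

\begin{theorem}\label{main}
Let $\HH$ be typical and $0<E\le1-R$. For fixed $D$ and all large $N$, the following hold.

(a) If $D>D^*(E)$, there are an embedder subject to distortion $D$ and a law $\bar P$ such that $\KL(P_\pi\|\bar P)\le2^{-NE}$ for every path. Hence $n$ pairs reveal at most $n2^{-NE}$ bits, whatever the prior law of the path. If $E=1-R$, one can have $P_\pi=\bar P$ for every path.

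(b) If $D<D^*(E)$, every embedder subject to distortion $D$ has leakage greater than $N2^{-NE}$. Moreover, some two paths can be told apart from $\lceil2^{NE}\rceil$ pairs with error probability at most $\exp(-N/2)$.
\end{theorem}

\begin{IEEEproof}
For a radial measure $\mu$ with density $f$, let $q(s)=2^L\mu\{e:\HH e=s\}$. By Parseval's identity, the variance of $q$ at a uniform syndrome is
\begin{equation}\label{pars}
V(f)=\sum_jA_j\hat f(j)^2\le N^2p\,\|f\|^2 ,
\end{equation}
where the inequality is from (T2). This also holds for signed $\mu$.

(a) Given a radial probability law $\mu$, let $\mu'$ be its mixture with the uniform law, the latter having weight $1/N$. The syndrome density $q'$ of $\mu'$ is at least $1/N$. The embedder draws $e$ from $\mu'$ conditioned on $\HH\pi e=m+\HH\pi\widetilde x$, and outputs $\widetilde x+e$. Then $e$ is independent of the cover, and $\mu_\pi(e)=\mu'(e)/q'(\HH\pi e)$. From $q'-1-\ln q'\le(q'-1)^2/q'$ we obtain
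\[
\KL(\mu_\pi\|\mu')\le2NV(f).
\]
Also $\sum_e|\mu_\pi(e)-\mu'(e)|\le\sqrt{V(f)}$. So it suffices to find $\mu$ with mean weight at most $D'N$, for a constant $D'<D$, and with $2NV(f)\le2^{-NE}$. When $\theta=0$ we need $V(f)=0$.

Suppose $a\le\zeta_\theta$. Then $\theta>0$ and $D^*(E)=h^{-1}(R+E)<\frac12$. Take $\mu$ uniform on a sphere of radius $w$, with $w/N$ tending to a constant slightly above $D^*(E)$. By (\ref{pars}), $V(f)\le N^22^L/\binom Nw\le2^{-NE-\Omega(N)}$. This case is the sphere bound of \cite{ddrt}.

Suppose $a>\zeta_\theta$, and take $P$ from Lemma \ref{poly}(a). Let $v(e)=P(z_{|e|})$ for even $|e|$, and $v(e)=0$ for odd $|e|$. The Fourier transform of $v$ lives on the weights with $j^*\le\deg P$, where $A_j=0$ by (T1). Split $v=v_0+v_1$, where $v_0$ is the part on which $|z_{|e|}|<\zeta_\theta$. Put $f=v_1/Z$ with $Z=\hat v_1(0)$.

By (\ref{binom}), the sphere at $z^*$ alone gives $Z\ge1/(N+1)$. The spheres with $|z_w-a|\ge\gamma$ have total probability at most $(N+1)^22^{-\sqrt N}$. So the mean weight is $(D^*(E)+o(1))N$. Taking $\gamma<a-\zeta_\theta$, we also get $\|v_0\|^2\le(N+1)2^{N\theta-2\sqrt N}$. Since $p2^{N\theta}\le2^{-NE}$,
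\[
V(f)=Z^{-2}V(v_0)\le(N+1)^5\,2^{-NE-2\sqrt N}.
\]
If $\theta=0$, then $v_0=0$ and $V(f)=0$.

(b) Let $\bar\mu=\EE_\pi\mu_\pi$ and $\varepsilon=N2^{-NE}$. Both the leakage and $\max_{\pi,\pi'}d^2(\mu_\pi,\mu_{\pi'})$ are at least $\EE_\pi d^2(\mu_\pi,\bar\mu)$. The likelihood ratio test on $n$ samples has error at most $(1-d^2/2)^n$. It is therefore enough to derive a contradiction from
\[
\EE_\pi d^2(\mu_\pi,\bar\mu)\le\varepsilon\quad\text{for infinitely many }N .
\]

First we symmetrize. Let $\mu$ be the average of $\bar\mu$ over all permutations. It is radial, and its mean weight is at most $DN$. Apply the map $e\mapsto\HH\pi e$ to $\mu_\pi$ and $\bar\mu$. By (\ref{unif}) and convexity, the syndrome density $q$ of $\mu$ satisfies
\begin{equation}\label{hel}
\EE_s\big(\sqrt{q(s)}-1\big)^2\le\varepsilon .
\end{equation}

Next we pass from (\ref{hel}) to a bound on a variance. Let $m_w$ be the mass of the sphere of radius $w$. The syndromes of this sphere form a set of uniform measure at most $\lambda_w=2^{-L}\binom Nw$. The triangle inequality on that set gives $\sqrt{m_w}\le\sqrt{\lambda_w}+\sqrt\varepsilon$. Delete from $\mu$ the spheres with $m_w\le4\varepsilon$. The deleted mass is at most $4(N+1)\varepsilon=o(1)$, and each remaining sphere has $m_w\le4\lambda_w$.

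Let $f$ and $q'$ be the density and syndrome density of the remaining measure. By (T3), $q'\le2^{O(\sqrt N)}$. Since $(\sqrt q-\sqrt{q'})^2\le q-q'$, (\ref{hel}) holds for $q'$ with $O(N\varepsilon)$ on the right. Writing $(q'-1)^2=(\sqrt{q'}+1)^2(\sqrt{q'}-1)^2$, we obtain
\[
V(f)\le2^{-NE+o(N)} .
\]

Finally, let $v$ be the part of the Fourier expansion of $f$ on the weights with $j^*<\delta N+\sqrt N$. The lower bound in (T2) gives $\|f-v\|^2\le2V(f)/p\le2^{N\theta+o(N)}$. These functions are radial, so (\ref{binom}) yields the pointwise bounds
\begin{equation}\label{point}
|f-v|\le2^{N(Q+\theta)/2+o(N)},\qquad f\le2^{NQ+o(N)} .
\end{equation}
Hence $|v|\le2^{NQ_\theta+o(N)}$, and Lemma \ref{poly}(b) applies to $v$ on each grid.

Choose $\gamma>0$ with $D<D^*(E)-\gamma/2$, and consider $z\ge\max\{a,\zeta_\theta\}+\gamma$. There $Q_\theta=Q$, and $Q-\theta$ is bounded away from zero. The lemma and (\ref{point}) give $f\le2^{N(Q-c)}$ for some $c>0$. So $\mu$ gives mass $o(1)$ to the weights below $(D^*(E)-\gamma/2)N$. Its mean weight then exceeds $DN$, which is a contradiction.
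\end{IEEEproof}

The proof also settles the smoothing problem. The least relative mean weight of a radial noise whose syndrome is within squared Hellinger distance $2^{-NE}$ of uniform tends to $D^*(E)$. For an exactly uniform syndrome it tends to $D^*(1-R)$.

\subsection{The Analysis of the Two Thresholds}

The power series of $Q$ in $z^2$ has positive coefficients, with $Q(0)=0$ and $Q(1)=1$. So $Q(z)<z^2$ on $(0,1)$. Since $(1-2\delta)^2+(1-2D_1)^2=1$, this gives $R+1-h(D_1)<1$, that is, $D_0<D_1$. The inequality $D_1<D_2$ reduces to $3\delta<2$ on the first branch of (\ref{D2}), and to $16\delta(1-\delta)^3>1$ on the second. Both hold.

\begin{theorem}\label{closed}
(a) If $0<E\le h(D_1)-R$, then $D^*(E)=h^{-1}(R+E)$. If $h(D_1)-R<E\le1-R$, then $D^*(E)<h^{-1}(R+E)$.

(b) $D^*(1-R)=D_2$.
\end{theorem}

\begin{IEEEproof}
We build the minimizers of (\ref{energy}) as mixtures of arcsine laws, following the idea of \cite{br}. For $0\le\beta<\alpha$, let $\omega$ be the law of a symmetric random variable whose square has the arcsine law on $[\beta^2,\alpha^2]$. Put
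\[
\kappa(z)=\frac{|z|}{\sqrt{|(z^2-\alpha^2)(z^2-\beta^2)|}} .
\]
Then $\omega$ has density $\kappa/\pi$ on $\beta<|z|<\alpha$. Its potential is a constant plus an even function $g\ge0$. This function vanishes on the support, and $g'(z)=\kappa(z)/\ln2$ for $z>\alpha$. Below, these objects depend on a parameter $s$. We write $c=1-s$ and $r=\sqrt{1-z^2}$.

(a) Take $\beta_s=0$ and $\alpha_s=\sqrt{1-c^2}$ for $0<s<1$. Then $\kappa_s(z)=|c^2-r^2|^{-1/2}$. For $0<z<1$,
\[
\int_{\alpha_s<z}\kappa_s(z)\,ds=\arcosh\frac1r=\artanh z ,
\]
so $Q=\int_0^1g_s\,ds$. The measure $\nu_1=\frac12\int_0^{2\delta}\omega_s\,ds$ has mass $\delta$ and support $[-a_1,a_1]$, where $a_1=1-2D_1$. Its density there is $\frac1{2\pi}\arccos\frac{1-2\delta}r\le\frac14$. Its potential satisfies
\[
U-\tfrac12Q=\text{const}-\tfrac12\int_{2\delta}^1g_s\,ds .
\]
So (\ref{var}) holds for $\theta=1$. It still holds whenever $\zeta_\theta\ge a_1$, since $Q_\theta\ge(Q+\theta)/2$ with equality on the support. Thus, for every $\delta\in(0,\frac12)$,
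\begin{equation}\label{a1}
a(\delta,\theta)=a_1=2\sqrt{\delta(1-\delta)}\quad\text{if }\zeta_\theta\ge a_1 .
\end{equation}
This proves the first assertion.

For the second we show that $a=a(\delta,\theta)\le\zeta_\theta<1$ forces $a=a_1$. We have $W\le W(a)$ to the right of $a$, and $Q_\theta$ is Lipschitz near $a$. By monotone convergence, $U'(a+)\ln2=\int d\nu(y)/(a-y)$ is finite. Use $\ln|1-t|\le-t$ for $0\le t<1$, and $\ln|1-t|\le t$ for $t\ge1$. With $t=\eta/(a-y)$ this gives
\[
U(a-\eta)\le U(a)-\eta U'(a+)+o(\eta)\qquad(\eta\downarrow0).
\]
There are points $a-\eta\in\supp\nu$ with arbitrarily small $\eta>0$, and $W(a-\eta)\ge W(a)$ at them. Hence $U'(a+)\le Q'(a)/2$. By concavity, $U-Q/2$ is nonincreasing on $[a,1]$. So $\nu$ satisfies (\ref{var}) for $\theta=1$, and $\nu=\nu_1$.

(b) Now let $0<s<\frac12$. Keep $\alpha_s,\beta_s$ as above when $c\ge1/\sqrt2$. When $c<1/\sqrt2$, take
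\[
\alpha_s=\frac1{2c},\qquad\beta_s=\sqrt{2-4c^2}.
\]
Both endpoints are nondecreasing in $s$. We claim that, for $0<z<1$,
\begin{equation}\label{ident}
\int_{\beta_s<z<\alpha_s}\!\!\kappa_s(z)\,ds=\frac\pi4,\quad
\int_{\alpha_s<z}\!\!\kappa_s(z)\,ds=\artanh z .
\end{equation}
On the range $c<1/\sqrt2$, substitute $t=4c^2\in(1,2)$. With $t_-=2-z^2$ and $t_+=z^{-2}$,
\[
\kappa_s(z)\,|ds|=\frac{dt}{4\sqrt{|(t-t_-)(t-t_+)|}} .
\]
The two domains in (\ref{ident}) become $t_-<t<t_+$ and $t>t_+$. Put $\tau=z^2/r^2$ and $\psi=1/(\sqrt2\,r)$. Then $(2-t_-)/(t_+-t_-)=\tau^2$ and $2\psi^2-1=\tau$. If $\tau\le1$, the two integrals are
\[
\arccos\psi+\tfrac12\arcsin\tau\quad\text{and}\quad\arcosh\tfrac1r .
\]
If $\tau>1$, they are
\[
\tfrac\pi4\quad\text{and}\quad\arcosh\tfrac1r-\arcosh\psi+\tfrac12\arcosh\tau .
\]
The double angle formulas give (\ref{ident}) in both cases.

By (\ref{ident}), $\sigma=\int_0^{1/2}\omega_s\,ds$ and $Q(z)=\int_{\alpha_s<|z|}g_s(z)\,ds$. So $\nu=\int_0^\delta\omega_s\,ds$ is admissible, and $\sigma-\nu$ is supported on $|z|\ge\beta_\delta$. For $\theta=0$ and a suitable $\ell$,
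\[
W(z)-\ell=\int_0^\delta g_s(z)\,ds-\int_{\alpha_s<|z|}g_s(z)\,ds .
\]
This is nonnegative for $|z|<\beta_\delta$, zero for $\beta_\delta\le|z|\le\alpha_\delta$, and nonpositive for $|z|>\alpha_\delta$. Hence (\ref{var}) holds, and $a(\delta,0)=\alpha_\delta=1-2D_2$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\HH$ be typical, and let $\mathcal L$ be the least leakage of an embedder subject to a fixed distortion $D\le\frac12$. Write $\rho=h(D)-R$ for the hiding redundancy. For large $N$:
\begin{enumerate}
\item if $D_0<D<D_1$, then $\mathcal L=2^{-N\rho+o(N)}$;
\item if $D_1<D<D_2$, then $2^{-N(1-R)}\le\mathcal L\le2^{-N(\rho+c)}$ for some $c=c(R,D)>0$;
\item if $D>D_2$, then $\mathcal L=0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Only the upper bound in 2) is not immediate from Theorems \ref{main} and \ref{closed}. The admissible measures form a weakly compact set, on which (\ref{energy}) is jointly continuous in $\nu$ and $\theta$. So the unique minimizer is weakly continuous in $\theta$, and $a(\delta,\theta)$ is lower semicontinuous. Thus $D^*(\rho)<D$ implies $D^*(\rho+c)<D$ for some $c>0$.
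\end{IEEEproof}

Below $D_1$, then, no embedder improves on the exponent of sampling from a sphere. Above $D_1$ the sender gains by moving the nonuniformity of the noise to Fourier weights that the row space of $\HH$ avoids. Above $D_2$ all of it can be moved there, and the unicity distance is infinite.

Table \ref{tab} lists some values. The last column is the distortion of plain LSB replacement. At $R=0.9$, perfect secrecy of the path costs fewer changes than that method uses.

\begin{table}[htbp]
\caption{The thresholds for three message rates}\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
$R$&$D_0$&$D_1$&$D_2$&$R/2$\\ \hline
0.1&0.013&0.035&0.134&0.050\\
0.5&0.110&0.187&0.272&0.250\\
0.9&0.316&0.387&0.420&0.450\\ \hline
\end{tabular}
\end{table}

\section{Extracting Attack near the Hiding Capacity}

Theorem \ref{main}(b) does not say that the whole key can be recovered. We now prove this for small redundancy and short keys. As in \cite{zl}, the key is a seed $k\in\mathcal K$ from which a public generator produces a path $\pi_k$. We model the generator as a table of independent uniform paths. The embedder sees the key only through its path, and is chosen independently of the table.

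\subsection{Accordant Advantage}

Put $t=\lceil DN\rceil$, and write $B,\Lambda,T$ for $B_t,\Lambda_t,T_t$. Thus $T(s)$ is the excess number of low-weight patterns in the coset $s$. The correct path leads to a uniform coset, where the mean excess is zero. A wrong path leads to a coset that was chosen because it contains the observed pattern, so it tends to be fuller. The next lemma shows that the sender cannot remove this bias. It plays the role of the accordant advantage of \cite{zl}.

\begin{lemma}\label{adv}
There is $D_3=D_3(R)\in(D_0,D_1)$ with the following property. Fix $D_0<D<D_3$. Let $\mu$ be a law on $\FF^N$ with mean weight at most $DN$ and $\max\mu\le2^{-L}$. Then
\[
Z(\pi):=\EE_{e\sim\mu}T(\HH\pi e)\ge\frac1{2N}
\]
for all but a fraction $2^{-\Omega(N)}$ of the paths, uniformly in $\mu$.
\end{lemma}

\begin{IEEEproof}
Let $f$ be the density of $\mu$, and let $b_j=\sum_{e\in B}\chi_y(e)$ for $|y|=j$. Fourier expansion of $T$ gives
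\begin{gather*}
Z(\pi)=(1-2^{-L})\mu(B)+\sum_{j=0}^NZ_j(\pi),\\
Z_j(\pi)=2^{-L}b_j\sum_{|y|=j}\xi(\pi y)\hat f(y).
\end{gather*}
By Markov's inequality $\mu(B)\ge1/(t+1)$, so the first term is at least $1/N$ for large $N$. It suffices to prove $\EE_\pi Z_j^2\le2^{-\Omega(N)}$ for all $j$.

The bound on $\max\mu$ gives $\sum_y\hat f(y)^2\le1/p$. If $A_j=0$, then $\xi=-p$ at weight $j$, and the Cauchy--Schwarz inequality gives $Z_j^2\le4^{-L}b_j^2\bar A_j$. If $A_j\ge1$, then $N^2\bar A_j\ge1$ by (T2), and we use (T4). In both cases
\begin{equation}\label{Zj}
\EE_\pi Z_j^2\le N^54^{-L}b_j^2\min\{1,\bar A_j\}.
\end{equation}
Let $v_j=\binom Nj^{-1/2}\sum_{|y|=j}\chi_y$ and $\phi_j=2^{-N}\sum_{e\in B}v_j(e)^2$. Since $\|v_j\|=1$, we have $\phi_j\le1$. Also
\[
\tbinom Njb_j^2=\Big(\sum_{e\in B}v_j(e)\Big)^2\le2^N|B|\phi_j .
\]
Hence (\ref{Zj}) is at most $N^5\Lambda\phi_j\min\{1,1/\bar A_j\}$.

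As $D_0<D_1$, we can fix $\delta'\in(\delta,\frac12)$ and $D'>D_0$ with $1-2D'>2\sqrt{\delta'(1-\delta')}$. If $j^*\ge\delta'N$, then $\bar A_j\ge2^{cN}$. If $j^*<\delta'N$, note that $|v_j|\le2^{NQ/2+o(N)}$ by (\ref{binom}). Apply Lemma \ref{poly}(b) to $2^{N/2}v_j$, with parameters $\delta'$ and $\theta=1$. By (\ref{a1}) this gives $\phi_j\le2^{-cN}$ for all $D\le D'$. In both cases $c>0$ depends only on $R,\delta',D'$.

So $\EE_\pi Z_j^2\le N^5\Lambda2^{-cN}$, where $\Lambda=2^{N(h(D)-R)+o(N)}$. Any $D_3\in(D_0,D')$ with $h(D_3)-R<c$ has the required property.
\end{IEEEproof}

\subsection{Correlation Attack}

The attack needs no knowledge of the embedder beyond $D$.

\medskip
\emph{\textbf{Algorithm -- Coset Counting}}
\begin{itemize}
\item \emph{Step 1.} Collect $n=\lceil|\mathcal K|N^6(\Lambda+1)\rceil$ pairs, and form their change patterns $e_1,\dots,e_n$.
\item \emph{Step 2.} For each $k\in\mathcal K$, compute $S_k=\frac1n\sum_iT(\HH\pi_ke_i)$.
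\item \emph{Step 3.} Output a key with the smallest $S_k$.
\end{itemize}
\medskip

\begin{theorem}\label{unic}
Let $\HH$ be typical. Fix $D_0<D<D_3$ and $0<\eta<\rho=h(D)-R$. Let the key be uniform on $\mathcal K$, where $2\le|\mathcal K|\le2^{o(N)}$, and let the paths be generated as above.

(a) There is an embedder subject to distortion $D$ against which every attack with at most $2^{N(\rho-\eta)}$ pairs finds the key with probability at most $1/|\mathcal K|+o(1)$.

(b) Against every embedder subject to distortion $D$ and independent of the table, the algorithm uses $2^{N\rho+o(N)}$ pairs and finds the key with probability $1-o(1)$. The probability includes the choice of the table.
\end{theorem}

\begin{IEEEproof}
(a) Apply Theorem \ref{main}(a) with $E=\rho-\eta/2$. Under each key, the data are within divergence $2^{-N\eta/2}$ of one fixed law. Pinsker's inequality gives the claim.

(b) Condition on the correct key and its path, and let $\mu$ be the law of the change pattern. By (\ref{unif}), $\max\mu\le2^{-L}$, and the score of the correct key has mean zero. The other paths are uniform and independent of $\mu$. By Lemma \ref{adv} and a union bound, all their scores have conditional mean at least $1/(2N)$, except with probability $o(1)$.

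By (T5), $\EE T(\HH e)^2\le N^3(\Lambda+1)$ under every radial law of $e$. The uniform law covers the correct key. The symmetrization of $\mu$ covers a wrong key, after averaging over its path. By Chebyshev's inequality, a given score differs from its conditional mean by $1/(4N)$ or more with probability at most $16N^5(\Lambda+1)/n$. The sum over all keys is at most $16/N$. Outside these events the correct key has the strictly smallest score.
\end{IEEEproof}

In this range, the number of pairs needed against the best embedder is $2^{N(C(D)-R)+o(N)}$. It grows exponentially with the hiding redundancy, whereas the lower bound of \cite{zl} decreases with it.

\section{Conclusion}

For matrix embedding with a typical matrix and a secret path, we have found the asymptotic tradeoff between distortion and key leakage at every positive exponent. It includes an explicit threshold for perfect secrecy of the key. The redundancy that bounds the leakage in \cite{zl} is, below $D_1$, also the exact exponent at which the sender can suppress it.

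Full key recovery is proved only under the assumptions of Theorem \ref{unic}. We do not know whether $D_3$ can be replaced by $D_1$, but some restriction is necessary. If $D>R/2$, the sender can draw a uniform solution supported on a fixed set of $L+\lceil\sqrt N\rceil$ pixels, whenever the corresponding columns have full rank. For almost every matrix, almost all paths then share one law, and the leakage comes from the rare exceptions.

Our converse concerns typical matrices and error-free extraction, and specially designed matrices may do better. We have also placed no limit on computation. Whether the optimal tradeoff can be reached by an efficient embedder remains open.

\end{document}
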